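# A Characterization of Benign Overfitting Without Independent Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-norm interpolators can fit noisy labels and still predict well. Necessary and sufficient conditions for this benign overfitting are known when the whitened covariates have independent coordinates, or when their quadratic forms concentrate. We give a characterization that needs neither assumption and allows the linear model to be misspecified. The covariance is replaced by a regularized Tyler scatter operator, which gives every point its own implicit ridge penalty and defines a deterministic bias and variance. For every sub-Gaussian design and every rate $r_n=O(1/\log n)$, the excess risk is $o(r_n)$ in probability if and only if this bias and variance are $o(r_n)$, after discarding an event too rare to appear in the sample. Under $L_p$–$L_2$ moment equivalence with $p\ge4$, the same holds for $r_n=O(n^{-2/p})$. Neither range can be enlarged for this criterion. We also obtain the risk with its exact leading constant, and exhibit designs whose learning exponent differs from the one their covariance predicts.

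## 1 Introduction

Overparameterized models are often trained until they fit every label, including the noise. Bartlett et al. (2020) determined when this is harmless for the minimum-norm linear interpolator. Their answer depends on the covariates only through two effective ranks of the covariance. It rests on two assumptions: the covariates are a linear image of a vector with independent coordinates, and the regression function is linear. They left the relaxation of both as open problems.

Independence makes all samples look alike, because every sample then has nearly the same energy in the low-variance directions. This energy acts as a ridge penalty common to the whole dataset. In a heterogeneous population it varies from point to point, and the covariance no longer determines what the interpolator learns (Shamir, 2022; Zhou et al., 2023). Sufficient conditions for benign overfitting are available for some dependent designs. To our knowledge, no necessary and sufficient condition was known for general sub-Gaussian designs.

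Such a condition has to identify the population quantity that replaces the covariance. It should also explain which samples are responsible for the error, and where the interpolator goes when the linear model is wrong. We show that one operator answers all three questions.

### 1.1 Main Contributions

- **A necessary and sufficient condition.** Theorem 3.1 characterizes benign overfitting assuming only moment bounds on one-dimensional marginals and a qualitative non-degeneracy condition. The labels may be misspecified and heteroscedastic. For sub-Gaussian designs it covers all rates $O(1/\log n)$. Under an additional regularity condition it covers all rates, including plain consistency.
- **Exact leading-order risk.** Theorem 3.2 shows that the interpolator equals a weighted population ridge estimator plus an i.i.d. sum, up to a multiplicatively small error. No split into high- and low-variance coordinates is needed.
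- **New exponents and a sharp boundary.** Section 4 gives sub-Gaussian designs with variance of order $n^{-\gamma}$ for any $\gamma\in(0,1/2)$, where the covariance predicts $n^{-1/2}$. Section 5 shows that the criterion fails as soon as the rate leaves the stated range.

### 1.2 Related Work

**Benign overfitting.** Tsigler & Bartlett (2023) prove upper bounds for sub-Gaussian designs in terms of the condition number of the Gram matrix of the low-variance coordinates. Their variance lower bound keeps independent coordinates. Lecué & Shang (2022) allow heavy tails when the norm of the low-variance part concentrates, and Barzilai & Shamir (2024) give upper bounds for kernels through a similar condition number. Recent work gives sufficient conditions for non-Euclidean norms (Barzilai & Shamir, 2026; Adamczak et al., 2026). We assume no condition number bound and no norm concentration, and our conditions are also necessary.

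The closest work is Shamir (2022). For a block of fixed dimension followed by nearly orthogonal tails with norms bounded below, he shows that the interpolator converges to least squares weighted by the inverse squared tail norm. Zhou et al. (2023) use a related model to disprove Gaussian universality. We identify the weights for a general distribution and prove a converse.

**Deterministic equivalents.** Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) obtain multiplicative risk approximations when quadratic forms concentrate. Their results also cover variance of constant order, which ours do not. We borrow from Cheng & Montanari the idea of passing from a deterministic resolvent to the empirical one by an approximate martingale.

Non-constant self-consistent weights have appeared before. Subramonian et al. (2025) use one weight per group for Gaussian mixtures with commuting covariances, and Huang et al. (2026) treat designs with a variance profile. Malzahn & Opper (2002) derived equations with one weight per input by a non-rigorous replica calculation for Gaussian processes. At zero ridge, our equation is a population form of the regularized Tyler estimator (Tyler, 1987; Ollila & Tyler, 2014). Our contribution is the proof that this equation characterizes benign overfitting.

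## 2 Preliminaries

### 2.1 Data Distributions

Let $\mathbb H$ be a real separable Hilbert space and let $(x,y)\in\mathbb H\times\mathbb R$ be random, with $0<\mathbb E\|x\|^2<\infty$. Write $P$ for the law of $x$, $\Sigma=\mathbb E xx^\top$, and $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$. For functions of $x$, $\|\cdot\|_j$ is the $L_j(P)$ norm. The notation $\lesssim$ hides absolute constants.

Fix $\theta^\star\in\mathbb H$ and put $\xi=y-\langle x,\theta^\star\rangle$. We do not assume $\mathbb E[\xi\mid x]=0$. The tails of the design are measured by

$$K_p=\sup_{\|v\|_\Sigma\le1}\|\langle x,v\rangle\|_p,\qquad \kappa=\inf_{p\ge4}K_p^2\,n^{2/p}.$$

For a sub-Gaussian design, meaning $K_p\le L\sqrt p$ for all $p\ge 4$, we have $\kappa\lesssim L^2\log n$. Log-concave designs have $\kappa\lesssim\log^2n$. In all cases $\kappa\le K_4^2\sqrt n$.

### 2.2 Models and Metrics

Given $n\ge2$ i.i.d. samples, with design operator $X$ and label vector $Y$, and a penalty $\lambda\ge0$, let

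$$\hat\theta=X^\top(XX^\top+\lambda I)^{-1}Y=\sum_{i=1}^ny_i\hat u_i,\qquad \hat u_i=X^\top(XX^\top+\lambda I)^{-1}e_i.$$

The case $\lambda=0$ is the minimum-norm interpolator.

**Definition 2.1 (Benign overfitting).** The risk and the variance are

$$R=\mathbb E\big[\|\hat\theta-\theta^\star\|_\Sigma^2\mid X\big],\qquad V=\sum_{i=1}^n\|\hat u_i\|_\Sigma^2.$$

A sequence of problems, in which everything may depend on $n$, is *benign at rate* $r_n>0$ if $R/r_n\to0$ in probability.

When $\theta^\star$ is the best linear predictor, $R$ is the excess risk averaged over the labels.

## 3 Theoretical Analysis

**Assumption 3.1.** Almost surely, $\mathbb E[\xi^2\mid x]\le\sigma^2$. If $\lambda=0$, then also $\mathbb E\|x\|^{-2}<\infty$, and every subspace of dimension at most $n$ has $P$-probability zero.

This assumption is in force throughout. The conditions at $\lambda=0$ ensure that the objects below are well defined, and they enter none of the bounds.

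### 3.1 Main Result: A Necessary and Sufficient Condition

**Definition 3.1.** The *Tyler operator* $T$ is the unique positive, boundedly invertible solution of

$$T^{-1}=I+n\,\mathbb E\frac{xx^\top}{s(x)},\qquad s(x)=\lambda+\langle x,Tx\rangle. \tag{1}$$

Set $u(x)=Tx/s(x)$ and $\nu(x)=\|u(x)\|_\Sigma^2$, and define

$$\bar\theta=n\,\mathbb E[y\,u(x)],\qquad \mathsf B=\|\bar\theta-\theta^\star\|_\Sigma^2,\qquad \mathsf V=n\,\mathbb E\,\nu(x).$$

For $A\subset\mathbb H$, the quantities $\mathsf B_A$ and $\mathsf V_A$ are computed from the law of $(x,y)$ conditioned on $x\in A$, keeping $\theta^\star$ and the norm $\|\cdot\|_\Sigma$ unchanged. We write $\nu_\mu$ and $\mathsf V(\mu)$ when $\lambda$ is replaced by $\mu$.

Existence and uniqueness are proved in Appendix A. The number $s(x)$ is the ridge penalty felt by the point $x$: indeed, $\bar\theta$ minimizes $\|\theta\|^2+n\,\mathbb E[(y-\langle x,\theta\rangle)^2/s(x)]$. Moreover,

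$$\bar\theta-\theta^\star=-T\theta^\star+n\,\mathbb E[\xi u(x)].$$

The first term is shrinkage, and the second comes from reweighting a misspecified model. If $s$ is constant, the second term vanishes for the best linear predictor, and $\mathsf V$ takes the familiar form $n^{-1}\operatorname{tr}\Sigma^2(\Sigma+(s/n)I)^{-2}$.

**Theorem 3.1.** *Consider a sequence of problems with $\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$, where $\sigma_0$ and $\sigma$ do not depend on $n$.*

*(a) Let $r_n=O(1/\kappa)$. The sequence is benign at rate $r_n$ if and only if there are measurable sets $A_n$ with*

$$nP(A_n^c)\to0\qquad\text{and}\qquad \mathsf B_{A_n}+\mathsf V_{A_n}=o(r_n).$$

*(b) Suppose that $K_4=O(1)$ and $\sup_{\mu\ge\lambda}\|\nu_\mu\|_2/\|\nu_\mu\|_1=O(1)$. For any $r_n=O(1)$, the sequence is benign at rate $r_n$ if and only if $\mathsf B+\mathsf V=o(r_n)$.*

The sets $A_n$ cannot be omitted in (a). At $\lambda=0$, shrinking $x$ on an event of probability $n^{-2}$ can make $\mathsf V$ arbitrarily large, while the sample is unchanged with probability tending to one.

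The hypothesis of (b) says that no rare subpopulation dominates the variance. It holds, for example, for mixtures of centered Gaussians with arbitrary covariances and weights bounded below (Appendix D.3).

### 3.2 Expansion of the Interpolator

Both directions of Theorem 3.1 rest on the following finite-sample result.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $p\ge4$ and $1/p+1/q=1/2$. Let $\Gamma\succeq0$ be a bounded operator with $\|\langle x,v\rangle\|_p\le\|v\|_\Gamma$ for all $v$. Put*

$$\rho(x)=\|u(x)\|_\Gamma,\qquad m=n\|\rho\|_2^2,\qquad \delta=\min\big\{(n^{2/p}m)^{2/3},\ n\|\rho\|_q^2\big\}.$$

*If $\delta\le c_0$, there is an event $\mathcal E$, determined by $X$ and the same for all label distributions, such that $\mathbb P(\mathcal E^c)\lesssim\delta$ and*

$$\mathbb E\,1_{\mathcal E}\Big\|\hat\theta-\bar\theta-\sum_{i=1}^n\big(\xi_iu(x_i)-\mathbb E[\xi u(x)]\big)\Big\|_\Gamma^2\lesssim\delta\big(\|\bar\theta-\theta^\star\|_\Gamma^2+\sigma^2m\big). \tag{2}$$

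An admissible $\Gamma$ exists whenever $\mathbb E\|x\|^p<\infty$, for instance for every bounded kernel. The choice $\Gamma=K_p^2\Sigma$ gives the risk with its exact constant.

**Corollary 3.1.** *Let $S=\sum_i\nu(x_i)$, so that $\mathbb ES=\mathsf V$. Suppose that $\delta_*=\min\{(\kappa\mathsf V)^{2/3},K_4^2n\|\nu\|_2\}$ is below a small absolute constant. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim\delta_*$ such that*

$$\mathbb E\,1_{\mathcal E}|V-S|\lesssim\sqrt{\delta_*}\,\mathsf V,\qquad \mathbb EV\ge\big(1-O(\sqrt{\delta_*})\big)\mathsf V.$$

*If $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]=\sigma^2$, then also*

$$\mathbb E\,1_{\mathcal E}\big|R-\|T\theta^\star\|_\Sigma^2-\sigma^2S\big|\lesssim\sqrt{\delta_*}\,\big(\|T\theta^\star\|_\Sigma^2+\sigma^2\mathsf V\big).$$

**Proof strategy.** We replace the $n$ copies of the weighted population loss by the $n$ samples, one at a time. Let $G_t$ be the resolvent after $t$ replacements. The form $\langle x,G_tx\rangle$ need not concentrate over $x$. We only need it to stay near $\langle x,Tx\rangle$ for most fixed $x$, and the fluctuations that could prevent this are controlled by $\mathsf V$ itself.

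For necessity, we use that the true variance decreases with the penalty. If $\mathsf V$ were too large, we could raise the penalty until Theorem 3.2 applies and read off a lower bound there.

## 4 Exponents Not Determined by the Covariance

**Setup.** Let $\lambda=0$, $k=\lceil\sqrt n\rceil$ and $d=n^2$. Take $x=(\sqrt k\,\omega_1,\ \zeta\omega_2)$, where $\omega_1$ and $\omega_2$ are uniform on the unit spheres of $\mathbb R^k$ and $\mathbb R^d$, and $\mathbb P(\zeta\le t)=t^\alpha$ on $[0,1]$. The three variables are independent, and $\alpha\in(2,4)$ is fixed.

**Proposition 4.1.** *This design is sub-Gaussian with an absolute constant. Moreover, $V/\mathsf V\to1$ in probability, and $\mathsf V\asymp_\alpha n^{-(\alpha-2)/4}$.*

For a Gaussian design with the same covariance, Bartlett et al. (2020) give variance of order $k/n+n/d\asymp n^{-1/2}$. Here the samples with $\zeta\lesssim n^{-1/4}$ are a vanishing fraction of the data. They feel almost no implicit ridge, and their noise determines the rate.

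## 5 Sharpness of the Range of Rates

**Setup.** Let $\lambda=0$, $d=n^2$ and $\log n\le\Lambda\le\sqrt n$. Take $x=(\varepsilon\chi/\sqrt{8n},\ \zeta\omega)\in\mathbb R\times\mathbb R^d$. Here $\varepsilon$ is a uniform sign and $\omega$ is uniform on the unit sphere. The pair $(\chi,\zeta)$ equals $(\sqrt\Lambda,n^{-2})$ with probability $1/(2n)$, and $(1,1)$ otherwise. These three ingredients are independent. The label is an independent uniform sign, and $\theta^\star=0$.

**Proposition 5.1.** *This design has $K_p\lesssim\sqrt p+\sqrt\Lambda\,n^{-1/p}$, $\kappa\lesssim\Lambda$, $\mathsf B=0$ and $\mathsf V\lesssim1/\Lambda$. Nevertheless, $\mathbb P(R\ge n^2/8)\ge1/12$ for large $n$.*

For these designs, the equivalence in Theorem 3.1(a) therefore fails for every bounded $r_n$ with $r_n\kappa\to\infty$. The choice $\Lambda=\log n$ is sub-Gaussian, and the choice $\Lambda=n^{2/p}$ has bounded $K_p$. Hence the thresholds $1/\log n$ and $n^{-2/p}$ are both optimal for this criterion.

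## 6 Conclusion

For dependent coordinates and misspecified labels, benign overfitting is governed by the Tyler operator. It determines the predictor that is learned and the leading term of the variance, and it gives a necessary and sufficient condition at every rate $O(1/\kappa)$.

Three limitations remain. For a general sub-Gaussian design we do not characterize risks that vanish more slowly than $1/\log n$, and Section 5 shows that this requires more than $\mathsf B$ and $\mathsf V$. For kernels with $K_4=\infty$ we obtain the expansion, when $\delta$ is small, but no converse. Finally, Assumption 3.1 requires the misspecification to be bounded.

# Appendix

## A Warm-Up: The Fixed-Point Equation

**Lemma A.1.** *Equation (1) has a unique positive, boundedly invertible solution, and $\operatorname{tr}(I-T)\le n$. Every value in $(0,\mathsf V(\lambda))$ equals $\mathsf V(\mu)$ for some $\mu>\lambda$.*

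*Proof.* **Existence at a penalty $\mu>0$.** The map

$$H\mapsto\Big(I+n\,\mathbb E\frac{xx^\top}{\mu+\langle x,Hx\rangle}\Big)^{-1}$$

is order preserving on positive operators, with values between $(I+n\Sigma/\mu)^{-1}$ and $I$. Its iterates from $I$ decrease to a strong limit $T_\mu$. This limit is a fixed point by dominated convergence.

**Comparison.** Let $T$ and $T'$ solve (1) at penalties $\mu$ and $\mu'$, with $\mu\le\gamma\mu'$ and $\gamma\ge1$. We claim that $T\preceq\gamma T'$. Let $t\ge\gamma$ be minimal with $T\preceq tT'$, and put $B=T'^{-1}-I$. Then $s\le ts'$, so

$$T\preceq(I+B/t)^{-1}\preceq\frac{1+\|B\|}{1+\|B\|/t}\,T'.$$

The last factor is smaller than $t$ when $t>1$, which rules out $t>\gamma$. The claim gives uniqueness, monotonicity in $\mu$, and norm continuity on $(0,\infty)$.

**Existence at zero.** With $z_\mu=T_\mu^{1/2}x/\sqrt{s_\mu(x)}$, equation (1) reads

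$$I-T_\mu=n\,\mathbb E z_\mu z_\mu^\top,\qquad\|z_\mu\|\le1. \tag{3}$$

This gives the trace bound. Let $T_0$ be the strong limit of $T_\mu$ as $\mu\downarrow0$. Then $\operatorname{tr}(I-T_0)\le n$, so $\dim\ker T_0\le n$. By Assumption 3.1, $\langle x,T_0x\rangle>0$ almost surely, and (3) passes to the limit. Since $z_0\perp\ker T_0$, (3) forces $\ker T_0=\{0\}$. As $I-T_0$ is compact, $T_0$ is boundedly invertible and solves (1).

**Intermediate values.** We have $\nu_\mu\le\|\Sigma\|/s_\mu\le\|\Sigma\|/\mu$. Thus $\mathsf V(\mu)$ is continuous on $(0,\infty)$ and tends to zero at infinity. Fatou's lemma gives $\liminf_{\mu\downarrow\lambda}\mathsf V(\mu)\ge\mathsf V(\lambda)$. ∎

## B Proof of Theorem 3.2

We use the following standard martingale inequality. If $M_t$ is a martingale in $L_j(P;\mathbb H)$ with $2\le j\le4$ and $M_0=0$, then

$$\mathbb E\max_t\|M_t\|^2\le12\sum_t\mathbb E\|M_{t+1}-M_t\|^2. \tag{4}$$

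This is Doob's inequality combined with the $(2,\sqrt{j-1})$-smoothness of $L_j$ (Pinelis, 1994). The vector-valued space embeds isometrically in a scalar $L_j$ space through an isonormal Gaussian process. Note that $2<q\le4\le p$.

### B.1 Truncation and Three Seminorms

Put $a=\|\rho\|_2\in(0,\infty)$ and $\eta=\sqrt{\delta/n}$. Then $m=na^2$, and we may assume $\eta\le1/8$. We claim that

$$a\le\eta,\qquad\|\min(\rho,a/\eta)\|_q\le\eta.$$

This is immediate if $\delta=n\|\rho\|_q^2$. Otherwise $n^{2/p}m=\delta^{3/2}\le\delta^{1+2/p}$, which says $a\le\eta^{1+2/p}$. Since $1-2/q=2/p$, we then have $\|\min(\rho,a/\eta)\|_q\le a^{2/q}(a/\eta)^{2/p}=a\eta^{-2/p}\le\eta$.

Let $\Omega=\{x:\rho(x)\le a/\eta\}$. The claim and Markov's inequality give

$$P(\Omega^c)\le\eta^2,\qquad\|1_\Omega\rho\|_q\le\eta,\qquad aP(\Omega^c)^{1/q}\le\eta^2. \tag{5}$$

For a bounded operator $H$, define

$$N_2(H)=\Big\|\frac{\|Hx\|_\Gamma}{s(x)}\Big\|_2,\qquad N_q(H)=\Big\|1_\Omega\frac{\|Hx\|_\Gamma}{s(x)}\Big\|_q,\qquad D(H)=\Big\|1_\Omega\frac{\langle x,Hx\rangle}{s(x)}\Big\|_2.$$

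Thus $N_2(T)=a$ and $N_q(T)\le\eta$. For a bounded function $f$ of $x$, put

$$b_f=\mathbb E\frac{f(x)xx^\top}{s(x)},\qquad g_f=\mathbb E\frac{f(x)\,\xi x}{s(x)},\qquad b=b_1,\qquad g=g_1.$$

By Cauchy–Schwarz, $\|Hg_f\|_\Gamma\le\sigma\|f\|_2N_2(H)$.

**Lemma B.1.** *Let $G$ be bounded and self-adjoint.*

1. *For all $v$ and $H$, $\|Gb_fv\|_\Gamma\le N_2(G)\|f\|_q\|v\|_\Gamma$ and $D(Gb_fH)\le N_2(G)\|f\|_qN_q(H)$.*
2. *If $f$ vanishes off $\Omega$, then $\|Gb_fv\|_\Gamma\le N_q(G)\|f\|_2\|v\|_\Gamma$ and $D(Gb_fG)\le N_q(G)^2\|f\|_2$.*
3. *Let $z\sim P$ and $Z=1_\Omega(z)Gzz^\top G/s(z)$. Then $\mathbb EN_j(Z)^2\le N_q(G)^2N_j(G)^2$ for $j\in\{2,q\}$, and $\mathbb ED(Z)^2\le N_q(G)^4$.*

*Proof.* Both vector bounds follow by applying Hölder's inequality to $\mathbb E[(\|Gx\|_\Gamma/s)\,|f|\,|\langle x,v\rangle|]$. The exponents are $(2,q,p)$ for part 1 and $(q,2,p)$ for part 2.

Let $x$ and $z$ be independent with law $P$. Let $F_j(x)$ be the $L_j$ norm in $z$ of $\langle x,Gz\rangle/s(z)$, restricted to $z\in\Omega$ when $j=q$. Since $j\le p$, Minkowski's integral inequality gives $\|F_j\|_p\le N_j(G)$. Put $\psi(x)=1_\Omega(x)\|Gx\|_\Gamma/s(x)$. Then

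$$\frac{|\langle x,Gb_fHx\rangle|}{s(x)}\le\|f\|_qF_2(x)\frac{\|Hx\|_\Gamma}{s(x)},\qquad N_j(Z)=\psi(z)F_j(z).$$

Hölder's inequality with $1/p+1/q=1/2$ now proves the rest of part 1 and the first bound of part 3.

For the remaining bounds, let $k(x,z)=1_\Omega(x)1_\Omega(z)\langle x,Gz\rangle^2/(s(x)s(z))$. Then $\mathbb ED(Z)^2=\mathbb Ek^2$, and in part 2 we have $D(Gb_fG)\le(\mathbb Ek^2)^{1/2}\|f\|_2$. Put $c(x,z)=|\langle x,Gz\rangle|/\|Gz\|_\Gamma$, with $0/0=0$, so that $\mathbb E_xc(x,z)^p\le1$. Almost surely,

$$k(x,z)=\big[c(x,z)\psi(z)^{q/p}\big]\,\big[c(z,x)\psi(x)^{q/p}\big]\,\big[\psi(x)\psi(z)\big]^{1-q/p}.$$

Bound its $L_2$ norm by Hölder's inequality with exponents $p$, $p$ and $2p/(p-4)$. The last factor is absent when $p=4$. Since $(1-q/p)\cdot2p/(p-4)=q$, we obtain

$$(\mathbb Ek^2)^{1/2}\le(\mathbb E\psi^q)^{2/p+(p-4)/p}=N_q(G)^2.\qquad∎$$

### B.2 From the Population to the Sample

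For $J\subset[n]$ and $j\ge0$, consider the objective

$$\|\theta\|^2+j\,\mathbb E\frac{(y-\langle x,\theta\rangle)^2}{s(x)}+\frac1\lambda\sum_{i\in J}(y_i-\langle x_i,\theta\rangle)^2.$$

Associate with $(J,j)$ the resolvent $(I+jb+\lambda^{-1}\sum_{i\in J}x_ix_i^\top)^{-1}$ and the minimizer of this objective. When $\lambda=0$, keep $s$ fixed and let the coefficient of the last sum tend to infinity. The limits exist by Woodbury's formula, because the samples are almost surely linearly independent. The identities below pass to these limits.

We construct sets $J_t\subset[t]$, starting from $J_0=\emptyset$. Let $(G_t,\theta_t)$ correspond to $(J_t,n-t)$, and let $(G_t',\theta_t')$ correspond to $(J_t,n-t-1)$. Define

$$s_t(x)=\lambda+\langle x,G_t'x\rangle,\qquad\Omega_t=\{x\in\Omega:|s_t(x)/s(x)-1|\le1/2\}.$$

We *accept* sample $t+1$, by adding it to $J_t$, exactly when $x_{t+1}\in\Omega_t$. Then $(G_0,\theta_0)=(T,\bar\theta)$, and $\theta_n=\hat\theta$ if all samples are accepted.

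Put $w_t=1_{\Omega_t}s/s_t\in[0,2]$ and $f_t=1-w_t$. Put also $h_t=\theta^\star-\theta_t$ and $h_t'=\theta^\star-\theta_t'$. We drop the index $t$ when it is fixed, and write $\mathbb E_t$ for expectation given the first $t$ samples.

Removing one copy of the population loss gives

$$G'-G=GbG'=G'bG'-G'bGbG',\qquad h'-h=G(g+bh'). \tag{6}$$

By the Sherman–Morrison formula, $G_{t+1}=G'-Z_t$ and $\theta_{t+1}=\theta'+Y_t$, where, at $(x,\xi)=(x_{t+1},\xi_{t+1})$,

$$Z_t=w(x)\frac{G'xx^\top G'}{s(x)},\qquad Y_t=w(x)\frac{G'x}{s(x)}\big(\xi+\langle x,h'\rangle\big).$$

### B.3 Resolvent Terms

Let $\tau$ be the first $t<n$ at which one of the inequalities

$$N_2(G_t-T)\le a,\qquad N_q(G_t-T)\le\eta,\qquad D(G_t-T)\le\eta$$

fails, and let $\tau=n$ if there is no such $t$. Fix $t<\tau$, so that $N_2(G)\le2a$ and $N_q(G)\le2\eta$.

**Removing a population copy.** By (6) and Lemma B.1(1),

$$\|(G'-G)v\|_\Gamma\le2\eta\|G'v\|_\Gamma,\qquad\text{hence}\qquad\|G'v\|_\Gamma\le2\|Gv\|_\Gamma. \tag{7}$$

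Consequently,

$$N_2(G')\le4a,\quad N_q(G')\le4\eta,\quad N_2(G'-G)\le8\eta a,\quad D(G'-G)\le8\eta^2. \tag{8}$$

**The error in the weights.** Off $\Omega_t$ we have $f=1$. On $\Omega$ we have $|f|\le2|s_t/s-1|$, whether or not the point lies in $\Omega_t$. Therefore

$$\|1_\Omega f\|_2\le2D(G'-T)\le6\eta,\qquad P(\Omega_t^c)^{1/2}\le\|f\|_2\le7\eta. \tag{9}$$

Split $f=1_\Omega f+1_{\Omega^c}$. Apply Lemma B.1(2) to the first part, and Lemma B.1(1) with (5) to the second. This gives

$$\|G'b_fv\|_\Gamma\le28\eta^2\|v\|_\Gamma,\qquad D(G'b_fG')\lesssim\eta^3. \tag{10}$$

The same bounds hold with $|f|$ in place of $f$.

**Drift and fluctuations.** Since $\mathbb E_tZ_t=G'b_wG'$, equation (6) gives

$$\Delta_t:=\mathbb E_tG_{t+1}-G_t=G'b_fG'-G'bGbG'. \tag{11}$$

By (7), (8), (10) and Lemma B.1(1), we have $\|\Delta_tv\|_\Gamma\lesssim\eta^2\|Gv\|_\Gamma$. Also $D(G'bGbG')\le N_2(G')N_q(GbG')\lesssim\eta^3$. Together with Lemma B.1(3), this shows that for each of the pairs $(N,\ell)=(N_2,a),(N_q,\eta),(D,\eta)$,

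$$N(\Delta_t)\lesssim\eta^2\ell,\qquad\mathbb E_tN(Z_t-\mathbb E_tZ_t)^2\lesssim\eta^2\ell^2.$$

Each seminorm is the norm of a linear image of the operator in a space covered by (4). Apply (4) to the martingale part stopped at $\tau$, and sum the drifts. Since $n\eta^2=\delta$,

$$\mathbb E\max_{t\le\tau}N(G_t-T)^2\lesssim(\delta+\delta^2)\ell^2\lesssim\delta\ell^2. \tag{12}$$

Markov's inequality gives $\mathbb P(\tau<n)\lesssim\delta$. By (9), the probability of a rejection at some step $t<\tau$ is at most $49\delta$. Let $\mathcal E$ be the event that $\tau=n$ and all samples are accepted. It does not involve the labels, and $\mathbb P(\mathcal E^c)\lesssim\delta$.

### B.4 Estimator Terms

Again fix $t<\tau$. Equation (6) gives $\|h'-h\|_\Gamma\le2a\sigma+2\eta\|h'\|_\Gamma$, so $\|h'\|_\Gamma\le2\|h\|_\Gamma+4a\sigma$. The drift of the estimator is

$$d_t:=\mathbb E_t\theta_{t+1}-\theta_t=(G'-G)(g+bh')-G'(g_f+b_fh').$$

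By (7)–(10),

$$\|d_t\|_\Gamma\lesssim\eta a\sigma+\eta^2\|h_t\|_\Gamma. \tag{13}$$

Let $U_t=1_{\Omega_t}(x)\,\xi u(x)$, evaluated at sample $t+1$. Then

$$Y_t-U_t=w\xi\frac{(G'-T)x}{s}-1_{\Omega_t}f\,\xi u+w\frac{G'x}{s}\langle x,h'\rangle.$$

For the middle term, use (9) and the bound $\rho\le a/\eta$ on $\Omega$. For the last term, use Hölder's inequality. We get

$$\mathbb E_t\|Y_t-U_t\|_\Gamma^2\lesssim\sigma^2N_2(G'-T)^2+\sigma^2\frac{a^2}{\eta^2}D(G'-T)^2+\eta^2\|h'\|_\Gamma^2. \tag{14}$$

Let $Q=\max_{t\le n}\mathbb E\|h_{t\wedge\tau}\|_\Gamma^2$. It is finite by induction on $t$, using (13) and (14). Define

$$W_t=\theta_{t\wedge\tau}-\bar\theta-\sum_{j<t\wedge\tau}(U_j-\mathbb E_jU_j).$$

This is the sum, over $j<t\wedge\tau$, of the drifts $d_j$ and of the centered increments $(Y_j-U_j)-\mathbb E_j(Y_j-U_j)$. The centered increments are orthogonal. Hence (8) and (12)–(14) give

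$$\mathbb E\|W_t\|_\Gamma^2\lesssim n(\delta\sigma^2a^2+\eta^2Q)+n^2(\eta^2a^2\sigma^2+\eta^4Q)\lesssim\delta(\sigma^2m+Q).$$

The martingale built from the $U_j$ has second moment at most $\sigma^2m$. Therefore $Q\lesssim\|h_0\|_\Gamma^2+\sigma^2m+\delta Q$. For small $c_0$ the last term is absorbed, and

$$\mathbb E\|W_t\|_\Gamma^2\lesssim\delta\big(\|h_0\|_\Gamma^2+\sigma^2m\big)\qquad(t\le n). \tag{15}$$

On $\mathcal E$, the vector in (2) equals $W_n+\sum_{j<n}(\mathbb E[\xi u]-\mathbb E_jU_j)$. By Cauchy–Schwarz and (9), each summand has $\Gamma$-norm at most $7\sigma a\eta$. Their sum thus has norm at most $7\sigma\sqrt{m\delta}$. This proves (2). ∎

## C Proof of Corollary 3.1

We first prove a lower bound on the influence of every point, however atypical.

**Lemma C.1.** *In the setting of Theorem 3.2, with $c_0$ small enough, $P$-almost every $v$ satisfies*

$$\mathbb P\big(\|\hat u_n\|_\Gamma\ge\rho(v)/32\mid x_n=v\big)\ge\tfrac34,\qquad\mathbb E\big[\|\hat u_n\|_\Gamma^2\mid x_n=v\big]\ge\big(1-O(\sqrt\delta)\big)\rho(v)^2.$$

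*Proof.* Let $\mathcal E_-$ be the event that $\tau=n$ and the first $n-1$ samples are accepted. It contains $\mathcal E$ and is independent of $x_n$. On this event, $G^-=G_{n-1}'$ is the leave-one-out resolvent, and

$$\hat u_n=\frac{G^-x_n}{\lambda+\langle x_n,G^-x_n\rangle}.$$

**Numerator.** Apply (15) to the labels $y=\langle x,v\rangle$, with $\theta^\star=v$ and $\sigma=0$. Then $h_t=G_tv$. Together with (7), this gives

$$\mathbb E1_{\mathcal E_-}\|(G^--T)v\|_\Gamma^2\lesssim\delta\|Tv\|_\Gamma^2.$$

**Denominator.** Suppose that $\phi\ge0$ is bounded and $\|G'b_\phi e\|_\Gamma\le\gamma\|e\|_\Gamma$ for all $e$. We claim that $G'b_\phi G'\preceq\gamma G'$. The operator $G'^{1/2}b_\phi G'^{1/2}$ is positive and compact. Let $e_0$ be a unit eigenvector with eigenvalue $\mu>0$, and put $e=G'^{1/2}e_0$. Then $G'b_\phi e=\mu e$. Also $\langle e,b_\phi e\rangle=\mu>0$, so $\|e\|_\Gamma>0$. Hence $\mu\le\gamma$, which proves the claim.

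For $t<\tau$, the choice $\phi=1$ and (6) give $G'-G\preceq4\eta G'$, so $G'\preceq(1-4\eta)^{-1}G$. The choice $\phi=|f|$, with (10) and (11), gives $\Delta_t\preceq28\eta^2G'\preceq56\eta^2G_t$. Iterating,

$$\mathbb E1_{\mathcal E_-}\langle v,G^-v\rangle\le(1-4\eta)^{-1}e^{56\delta}\langle v,Tv\rangle.$$

**The ratio.** We may assume $\rho(v)>0$. Put $\alpha=\|G^-v\|_\Gamma/\|Tv\|_\Gamma$ and $\beta=(\lambda+\langle v,G^-v\rangle)/s(v)$. On $\mathcal E_-$, and given $x_n=v$, we have $\|\hat u_n\|_\Gamma=\rho(v)\alpha/\beta$. We have shown that

$$\mathbb E1_{\mathcal E_-}(\alpha-1)^2\lesssim\delta,\qquad\mathbb E1_{\mathcal E_-}\beta\le1+O(\sqrt\delta)\le2.$$

So $\mathcal E_-$, $\alpha\ge1/2$ and $\beta\le16$ hold together with probability at least $7/8-O(\delta)$. This is the first assertion. The second follows by integrating over $\mathcal E_-$ the AM–GM bound

$$\alpha^2/\beta^2\ge3\alpha^{2/3}-2\beta\ge3-3|\alpha-1|-2\beta.\qquad∎$$

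*Proof of the corollary.* Choose $\Gamma=K_p^2\Sigma$, with either $p=4$ or $K_p^2n^{2/p}\le2\kappa$, so that $\delta\le2\delta_*$. Apply (2) with independent uniform signs as labels and $\theta^\star=0$. This gives

$$\mathbb E1_{\mathcal E}\big(\sqrt V-\sqrt S\big)^2\le\mathbb E1_{\mathcal E}\sum_i\|\hat u_i-u(x_i)\|_\Sigma^2\lesssim\delta\,\mathsf V. \tag{16}$$

The first assertion follows by Cauchy–Schwarz. The second follows from Lemma C.1, since $\mathbb EV=n\mathbb E\|\hat u_n\|_\Sigma^2$.

For the third, condition on $X$. The quantities $\sqrt R$ and $(\|T\theta^\star\|_\Sigma^2+\sigma^2S)^{1/2}$ are the conditional $L_2$ norms of $\hat\theta-\theta^\star$ and of $-T\theta^\star+\sum_i\xi_iu(x_i)$. They differ by at most the conditional norm of the remainder in (2). Apply Cauchy–Schwarz again. ∎

The derivation of (16) uses only that $\Gamma$ is a multiple of the operator $\Sigma$ that defines $V$ and $\nu$. It therefore also applies to conditioned laws.

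## D Proof of Theorem 3.1

### D.1 A Finite-Sample Converse

Let $V(\mu)=\operatorname{tr}[X\Sigma X^\top(XX^\top+\mu I)^{-2}]$ be the true variance at penalty $\mu$. It is non-increasing in $\mu$, and $V=V(\lambda)$.

**Lemma D.1.** *There is an absolute constant $c_1>0$ with the following property. If $0<\ell\le c_1/\kappa$ and $\pi:=\mathbb P(V>\ell)\le1/64$, then some measurable set $A$ satisfies $nP(A^c)\le16\pi$ and $\mathsf V_A\le2^{14}\ell$.*

*Proof.* **Choosing $A$.** Let $\phi(v)=\mathbb P(V>\ell\mid x_n=v)$ and $A=\{\phi\le1/2\}$. Since $V$ is symmetric in the samples, $\sum_i(\phi(x_i)-\pi)$ is the orthogonal projection of $1_{V>\ell}-\pi$ onto sums of functions of one sample. Hence $n\operatorname{Var}\phi\le\pi$. Chebyshev's inequality gives $nP(A^c)\le16\pi\le1/4$.

Let $\mathbb P_A$ denote sampling from the conditioned law. Since $P(A)^n\ge3/4$,

$$\mathbb P_A(V>\ell)\le\tfrac1{48},\qquad\mathbb P_A(V>\ell\mid x_n=v)\le\tfrac23\quad\text{for a.e. }v\in A. \tag{17}$$

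**Raising the penalty.** Suppose that $\mathsf V_A>2^{14}\ell$. By Lemma A.1, there is $\mu>\lambda$ with $\mathsf V_A(\mu)=2^{14}\ell$. Choose $p$ with $K_p^2n^{2/p}\le2\kappa$. The operator $\Gamma=2K_p^2\Sigma$ is admissible for the conditioned law. At penalty $\mu$ it gives $\delta\le(2^{16}c_1)^{2/3}$. Thus Theorem 3.2 applies when $c_1$ is small. From now on, $\nu$ and $S$ refer to the conditioned law at penalty $\mu$.

**No point has large influence.** By Lemma C.1, for almost every $v\in A$,

$$V\ge V(\mu)\ge\nu(v)/1024$$

with conditional probability at least $3/4$ given $x_n=v$. Comparing with (17) shows that $\nu\le1024\,\ell$ almost everywhere on $A$.

**Contradiction.** The sum $S$ has mean $2^{14}\ell$ and variance at most $2^{24}\ell^2$. So $S\ge2^{13}\ell$ with probability at least $3/4$. By (16), $|\sqrt{V(\mu)}-\sqrt S|\le32\sqrt\ell$ with probability $1-O(\delta)$. Both events hold with probability at least $1/2$, and then $V\ge V(\mu)>\ell$. This contradicts (17). ∎

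### D.2 The Equivalences

**Part (a).** Suppose first that some sets $A=A_n$ satisfy

$$nP(A^c)\to0,\qquad\mathsf V_A=o(r_n). \tag{18}$$

The total variation distance between $\mathbb P$ and $\mathbb P_A$ tends to zero, so we may work under $\mathbb P_A$. Choose $\Gamma$ as in Lemma D.1. Then $\delta\le(4\kappa\mathsf V_A)^{2/3}\to0$.

Let $\bar\theta_A$ be the vector $\bar\theta$ of the conditioned law, and put $F^2=\mathbb E[\|\hat\theta-\bar\theta_A\|_\Sigma^2\mid X]$. The i.i.d. sum in (2) has second moment at most $\sigma^2\mathsf V_A$ in the $\Sigma$-norm. Hence

$$\big|\sqrt R-\sqrt{\mathsf B_A}\big|\le F,\qquad\mathbb E_A1_{\mathcal E}F^2\lesssim\delta\,\mathsf B_A+\sigma^2\mathsf V_A.$$

It follows that

$$\sqrt R=(1+o_{\mathbb P}(1))\sqrt{\mathsf B_A}+o_{\mathbb P}(\sqrt{r_n}).$$

Under (18), the sequence is therefore benign at rate $r_n$ exactly when $\mathsf B_A=o(r_n)$. This proves sufficiency.

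For necessity, it remains to produce sets satisfying (18). The labels are independent given $X$, so $R\ge\sigma_0^2V$. If the sequence is benign at rate $r_n$, there are positive $\ell_n=o(r_n)$ with $\mathbb P(V>\ell_n)\to0$. Since $\kappa\ell_n\to0$, Lemma D.1 gives (18).

**Part (b).** Take $p=4$ and $\Gamma=K_4^2\Sigma$. At every penalty $\mu\ge\lambda$, the hypothesis gives

$$\delta\le K_4^2n\|\nu_\mu\|_2=O(\mathsf V(\mu)),\qquad\operatorname{Var}S=O(\mathsf V(\mu)^2/n).$$

If $\mathsf V=o(r_n)$, the argument above applies with $A=\mathbb H$. So it suffices to show that a benign sequence has $\mathsf V=o(r_n)$.

Take $\ell_n$ as before, and suppose that $\mathsf V>4\ell_n$ along a subsequence. By Lemma A.1, choose $\mu>\lambda$ with $\mathsf V(\mu)=4\ell_n$. Then $\delta\to0$. By (16) and the bound on $\operatorname{Var}S$, we get $V(\mu)/(4\ell_n)\to1$ in probability. Since $V\ge V(\mu)$, this contradicts $\mathbb P(V>\ell_n)\to0$. ∎

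### D.3 Gaussian Mixtures Satisfy the Hypothesis of Part (b)

Let all mixture weights be at least a fixed $\pi_0>0$. Then $K_4^4\le3/\pi_0$. Fix a penalty $\mu\ge\lambda$ and a component, with expectation $\mathbb E'$ and covariance $\Sigma'$. Put $\bar s=\mathbb E's$.

For every nonnegative quadratic form $\varphi$, the Paley–Zygmund inequality gives $\varphi\ge\mathbb E'\varphi/2$ with probability at least $1/12$. Markov's inequality gives $s>24\bar s$ with probability at most $1/24$. Hence

$$\mathbb E'[\varphi/s^j]\gtrsim\mathbb E'\varphi/\bar s^{\,j}\qquad(j=1,2).$$

Apply this with $j=1$ and $\varphi=\langle T^{1/2}x,v\rangle^2$, and use (3). It follows that all eigenvalues of $T^{1/2}\Sigma'T^{1/2}$ are $O(\bar s/(n\pi_0))$, and so at most $\bar s/20$ for large $n$.

The Laplace transform of a Gaussian quadratic form and concavity of the logarithm then give $\mathbb E'e^{-ts/\bar s}\le(1+t/10)^{-10}$. Integrating against $t^7\,dt$ yields $\mathbb E's^{-8}\lesssim\bar s^{-8}$. By Cauchy–Schwarz and Gaussian moment equivalence,

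$$\mathbb E'\nu_\mu^2\lesssim\big(\mathbb E'\|Tx\|_\Sigma^2\big)^2/\bar s^4\lesssim(\mathbb E'\nu_\mu)^2.$$

Summing over the components gives $\|\nu_\mu\|_2\lesssim\pi_0^{-1/2}\|\nu_\mu\|_1$.

## E Proofs of Propositions 4.1 and 5.1

In both designs, the law is invariant under orthogonal maps of each block. By uniqueness, $T=t_1I\oplus t_2I$. The bound $\operatorname{tr}(I-T)\le n$ gives $t_2\ge1-n/d\ge1/2$. We also use that $\|\langle\sqrt d\,\omega,v\rangle\|_p\le\sqrt p\,\|v\|$ for $\omega$ uniform on the unit sphere of $\mathbb R^d$.

*Proof of Proposition 4.1.* Since $\zeta\le1$ and $\mathbb E\zeta^2\ge1/2$, we have $K_p\lesssim\sqrt p$. In the rest of this proof, constants may depend on $\alpha$.

Put $\gamma^2=kt_1$, so that $s=\gamma^2+t_2\zeta^2$. Equation (1) gives $k/\gamma^2=1+n\mathbb Es^{-1}$. We have

$$(1+\gamma^2)^{-1}\le\mathbb Es^{-1}\le2\mathbb E\zeta^{-2}\lesssim1,$$

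and therefore $\gamma^2\asymp k/n$. Next,

$$\nu=\frac{\gamma^4}{ks^2}+O\Big(\frac1{ds}\Big),\qquad\mathbb Es^{-2}\asymp\int_0^1\frac{t^{\alpha-1}\,dt}{(\gamma^2+t^2)^2}\asymp\gamma^{\alpha-4}.$$

The second part of $\nu$ contributes $O(n/d)$ to $\mathsf V$, which is negligible. Thus $\mathsf V\asymp(n/k)\gamma^\alpha\asymp n^{-(\alpha-2)/4}$.

Finally, $\sup\nu\lesssim n^{-1/2}=o(\mathsf V)$, so $S/\mathsf V\to1$ in probability by Chebyshev's inequality. Since $\kappa\mathsf V\to0$, Corollary 3.1 gives $V/\mathsf V\to1$. ∎

*Proof of Proposition 5.1.* We have $1\le\mathbb E\chi^2\le2$, $\|\chi\|_p\le1+\sqrt\Lambda\,n^{-1/p}$ and $\mathbb E\zeta^2\ge1/2$. This gives the bound on $K_p$. Taking $p=\max(4,\log n)$ gives $\kappa\lesssim\Lambda$. The labels are pure noise, so $\mathsf B=0$ and $R=V$.

Call a point *rare* if $\zeta=n^{-2}$. By (3),

$$1-t_1\le n\cdot\frac1{8nt_2}+n\cdot\frac1{2n}\le\frac34.$$

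A rare point thus has $s\ge t_1\Lambda/(8n)\ge\Lambda/(32n)$, and so $\nu\le2/\Lambda+1/(ds)\lesssim1/\Lambda$. Any other point has $s\ge1/2$ and $\nu\lesssim n^{-2}$. Hence $\mathsf V\lesssim1/\Lambda+1/n\lesssim1/\Lambda$.

The sample contains two rare points $x_i,x_j$ with probability tending to $1-\tfrac32e^{-1/2}>1/12$. For one choice of sign, $x_i\pm x_j$ has zero first coordinate and norm at most $2n^{-2}$. Interpolation forces $\langle\hat u_i,x_i\pm x_j\rangle=1$. The second block of $\hat u_i$ therefore has norm at least $n^2/2$, and

$$R\ge\|\hat u_i\|_\Sigma^2\ge\frac1{2d}\cdot\frac{n^4}4=\frac{n^2}8.\qquad∎$$
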